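# The Worst-Case Number of Iterations of the GILO Algorithm for the Chemical and Phase Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GILO algorithm of McKinnon and Mongeau minimizes the Gibbs free energy of a mixture of $n_s$ substances with $m_b$ conserved quantities. It replaces a global search in $m_b(n_s-1)$ dimensions by finitely many local searches and global searches in $n_s-1$ dimensions. We show that the original dimension reappears in the exponent of the number of iterations. For all $n_s\ge30$ and $5\le m_b\le n_s$, we construct a mixture with one regular-solution phase class and $m_b$ ideal classes on which the algorithm takes $2^{\Omega(m_bn_s)}$ iterations. Without reactions this is $2^{\Omega(n_s^2)}$. The bound holds for every run from a single ideal phase in which the global steps are solved to within $RT$ and the local steps do not cross energy barriers. The coefficients are exponentially large but have polynomially many bits. Conversely, for polynomial excess energies and input size $L$, no run has more than $L^{O(m_bn_s)}$ iterations that lower the energy by at least $2^{-L}$. For the same range of $n_s$ and $m_b$, this exponent is optimal up to a constant factor once $L$ exceeds a fixed power of $n_s$.

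**Keywords:** Global optimization, Gibbs free energy, chemical and phase equilibrium, tangent-plane criterion, regular solution, worst-case complexity.

## 1. Introduction

At fixed temperature and pressure, a mixture of $n_s$ substances forms the phases that minimize its Gibbs free energy (GFE), subject to $m_b$ independent balance constraints. Finding these phases is the phase equilibrium problem (PEP) if the substances do not react, so that $m_b=n_s$. Otherwise it is the chemical equilibrium problem (CEP).

The usual approach discovers the phases one at a time. By the tangent-plane criterion [3, 8], a stationary solution is optimal exactly when no composition has an energy below its tangent plane. Michelsen [12] alternates a search for such a composition with a local minimization. McKinnon and Mongeau [11] developed this scheme into the GILO algorithm, which allows reactions and several phase classes. They proved that it reaches a global minimum in finitely many iterations if there are finitely many Kuhn–Tucker values. Its main attraction is that each global search has dimension $n_s-1$ rather than $m_b(n_s-1)$. Their examples need at most four global searches, but their theorem gives no explicit bound on this number, and we know of no published worst-case lower bound.

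In this paper we determine how far the convergence theorem can be strengthened. We show that "finitely many" cannot be replaced by $2^{o(m_bn_s)}$. This is so even when every global search is exact, every local search is a descent method, and the only non-ideal class has a quadratic excess energy. For the PEP, the number of global searches can therefore exceed the number of points in any grid of fixed resolution on the space being searched. We also prove an upper bound for polynomial excess energies, which matches the lower bound when polynomials of high degree are allowed.

The closest earlier lower bounds concern pivoting methods. Klee and Minty [9] showed that the simplex method with Dantzig's rule can take exponentially many pivots. Amenta and Ziegler [1] unified many such constructions, and Black [4] treats whole families of rules. De Loera et al. [5] proved an exponential bound for Wolfe's minimum-norm algorithm, which also adds one point, reoptimizes and discards points. Ashutosh et al. [2] obtained $\Omega(k^{n/2})$ steps for policy iteration with $n$ states and $k$ actions, using a specially designed rule rather than a greedy one.

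Replacing the columns of a known linear program by phases would not give our bound. A program with $m_b$ rows and polynomially many columns in $n_s$ has only $2^{O(m_b\log n_s)}$ bases. We instead build a program with exponentially many columns, structured so that they are the wells of a single quadratic energy. Its basic block is cyclically symmetric, in the spirit of Hoffman's cycling example [7], and the blocks are nested in the manner of [1, 9]. The use of a quadratic on a simplex to encode discrete choices goes back to Motzkin and Straus [15]. Our upper bound applies Yomdin's method of near-critical values [18].

Section 2 describes the problem and the algorithm. Section 3 constructs the linear program. In Section 4 we turn it into a mixture and prove the lower bound. Section 5 proves the upper bound, and Section 6 draws conclusions.

Throughout the paper, distances are measured in the $\ell_1$ norm.

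## 2. The Problem and the Algorithm

Let $\Delta=\{x\in\mathbb R^{n_s}:x\ge0,\ \sum_ix_i=1\}$ be the set of compositions. Let $A$ be a rational $m_b\times n_s$ matrix of rank $m_b$ whose row space contains $(1,\dots,1)$. Let $b$ be rational, with $b=A\bar x$ for some $\bar x>0$ in $\Delta$.

In units of $RT$, a unit amount of a phase of class $\eta$ has GFE
$$f_\eta(x)=h(x)+E_\eta(x),\qquad h(x)=\sum_ix_i\ln x_i .$$
We consider *polynomial instances*, which have finitely many classes and in which each $E_\eta$ is a rational polynomial. A class is *ideal* if $E_\eta$ is affine. It is a *regular solution* (the two-suffix Margules model) if $E_\eta$ is quadratic. The *size* of an instance is the number of bits needed to write $A$, $b$ and the $E_\eta$, with each monomial written as a product of variables.

A solution consists of $K$ phases with classes $t_k$, compositions $x_k>0$ in $\Delta$, and amounts $y_k\ge0$. The problem is
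$$\min\ F=\sum_{k=1}^Ky_kf_{t_k}(x_k)\quad\text{subject to}\quad\sum_{k=1}^Ky_kAx_k=b .$$
The constraints imply $\sum_ky_k=1$. For $\pi\in\mathbb R^{m_b}$, the *tangent-plane distance* is
$$D_\eta(x)=f_\eta(x)-\pi^TAx .$$
Every feasible solution satisfies
$$F=\pi^Tb+\sum_ky_kD_{t_k}(x_k).\tag{1}$$
A Kuhn–Tucker (KT) point is a feasible solution with a multiplier $\pi$ such that $D_{t_k}$ is zero and stationary on $\Delta$ at $x_k$ when $y_k>0$, and non-negative at $x_k$ when $y_k=0$.

An iteration of the GILO algorithm [11] starts from a feasible solution and has three steps.

**Step 1.** A local procedure LO returns a KT point with the same $K$, the same classes and no larger $F$. An elimination procedure then keeps at most $m_b$ of its non-empty phases, with positive amounts and the same $F$ and $\pi$. Elimination changes nothing if all $y_k>0$ and the $Ax_k$ are linearly independent.

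**Step 2.** A global procedure GI finds a class $t_0$ and a composition $x_0$ with $D_{t_0}(x_0)<0$. If there is none, the algorithm stops at a global minimum.

**Step 3.** If $Ax_0$ lies in the span of the $Ax_k$, the new phase is *interchanged*: with all compositions fixed, its amount is increased until an old phase is exhausted and removed. Otherwise a small amount of it is *split* off from an old phase. In both cases $F$ strictly decreases.

The decrease made by an iteration is the difference between $F$ at its KT point and at the next one.

The procedures LO and GI are left open in [11]. We call GI *accurate* if the value $D_{t_0}(x_0)$ it returns is within $1$ of $\min_{\eta,x}D_\eta(x)$. In particular, an exact global minimizer is accurate. We call LO *descending* if its output is joined to its input by a continuous path of feasible solutions, with fixed classes and compositions in $\Delta$, on which $F$ never exceeds its initial value. This includes every method that follows a continuous descent path. It also includes the procedure that returns the best point of the whole connected component of the sublevel set.

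## 3. A Linear Program with a Long Pivot Sequence

Fix integers $n_s\ge30$, $5\le m_b\le n_s$ and $\beta\ge2$. The case $\beta=2$ will give a regular solution. Put
$$d=\min\left\{\left\lfloor\frac{m_b-2}3\right\rfloor,\left\lfloor\frac{n_s}{30}\right\rfloor\right\},\qquad q=\left\lceil\frac{n_s}{10}\right\rceil+1,\qquad N=\beta^q-1,\qquad\omega=\frac1{2n_s}.$$
Then $N\ge15$, $d\ge m_b/60$ and $N/d\ge\beta^{n_s/10-n_s/30}$. Hence
$$\binom Nd\ge(N/d)^d\ge\beta^{m_bn_s/900}.\tag{2}$$

Call a rational number *short* if its bit length is bounded by a polynomial in $n_s$ and $\beta$. Consider a linear program with at most $n_s$ rows and short entries. By Cramer's rule, its inverse basis matrices, basic solutions, dual solutions and reduced costs are short, however many columns it has. A basis is *non-degenerate* if all its basic variables are positive.

We first define a minimization problem with equality constraints and non-negative variables. Its rows are $(\ell,i)$, with *level* $\ell\in\{1,\dots,d\}$ and $i\in\mathbb Z_3$. Row $(\ell,i)$ has right-hand side $\rho_\ell=(100N)^{-\ell}$. Each level has three kinds of column.

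- The *surplus column* of row $(\ell,i)$ has cost $0$ and a single entry $-1$ in that row.
- For $j,\sigma\in\mathbb Z_3$ and an integer $U\in[N,2N]$, the *ordinary column* $(\ell,j,\sigma,U)$ has cost $U^2$. Its entries in rows $(\ell,j-1)$, $(\ell,j)$, $(\ell,j+1)$ are
$$2U,\qquad U+1,\qquad U+\tfrac32 .$$
It also has the entry $-5N$ in the two rows $(\ell-1,i)$ with $i\ne\sigma$. For $\ell=1$, these entries and the index $\sigma$ are omitted.
- The *starting column* has the three level-$\ell$ entries given by $j=0$ and $U=2N$, and no others. Its cost is $(d+1-\ell)C$, where $C\ge5N^2$ is chosen below.

A level is *simple* in a set of columns if it contributes one non-surplus column, with indices $(j,U)$, and the surplus columns of rows $j\pm1$. It is *double* if it contributes two non-surplus columns, with indices $(j,U)$ and $(j+1,U')$, and the surplus column of row $j-1$. The *starting basis* has every level simple, with its starting column.

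**Lemma 1** *A set of columns in which every level is simple or double is a non-degenerate basis.*

**Proof:** The matrix is block triangular, so we solve from level $d$ to level $1$. Suppose that the non-surplus variables of level $\ell+1$ are positive with sum at most $2\rho_{\ell+1}/N$. Moving them to the right-hand side turns $\rho_\ell$ into $\rho_\ell\phi_i$ in row $(\ell,i)$, where $1\le\phi_i\le1+\theta$ and $\theta=1/(10N)$. For every $U\in[N,2N]$,
$$\frac{U+3/2}{U+1}>1+\theta,\qquad\frac{2U}{U+3/2}>1+\theta.\tag{3}$$

If level $\ell$ is simple, its non-surplus variable is $\rho_\ell\phi_j/(U+1)$, and both surpluses are positive by (3).

If it is double, put $\kappa=2U'(U+\frac32)-(U+1)(U'+1)>0$. Rows $j$ and $j+1$ give the two non-surplus variables as
$$y=\frac{\rho_\ell}\kappa\big(2U'\phi_{j+1}-(U'+1)\phi_j\big),\qquad y'=\frac{\rho_\ell}\kappa\big((U+\tfrac32)\phi_j-(U+1)\phi_{j+1}\big).$$
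Both are positive by (3). The surplus in row $j-1$ is positive because
$$2Uy+(U'+\tfrac32)y'>(1+\theta)\big((U+\tfrac32)y+(U'+1)y'\big)\ge(1+\theta)\rho_\ell .$$

In both cases row $j$ has no surplus and its coefficients are at least $N$. The non-surplus variables therefore sum to at most $2\rho_\ell/N$, which completes the induction. □

If two non-degenerate bases differ in one column, then pivoting on that column leads from one to the other. Lemma 1 will therefore settle all our ratio tests.

The *priority rule* enters a surplus or starting column if one has negative reduced cost. Otherwise it enters an ordinary column of most negative reduced cost.

**Lemma 2** *There is a short $C$ such that, from the starting basis and with any choice among ties, the priority rule makes at least $\binom Nd$ pivots. During these pivots every basis is non-degenerate, and at most one surplus or starting column has negative reduced cost at each basis.*

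**Proof:** We first describe the run assuming that no starting column has negative reduced cost, and justify this at the end.

Let $p_{\ell,i}$ be the dual variables. The reduced cost of a surplus column is the dual variable of its row. Define the *net cost* of an ordinary column to be $U^2+5N\sum_{i\ne\sigma}p_{\ell-1,i}$, with the sum omitted for $\ell=1$. The net cost of a starting column is its cost. If level $\ell$ is simple, with indices $(j_\ell,U_\ell)$ and net cost $c$, then
$$p_{\ell,j_\ell}=V_\ell:=\frac c{U_\ell+1},$$
and its other two dual variables vanish.

*Pricing.* Suppose that all levels are simple. By induction on $\ell$, every $V_\ell$ exceeds $N-1$. Call level $\ell$ *fresh* if its column is ordinary and either $\ell=1$ or $\sigma=j_{\ell-1}$. Otherwise call it *stale*. A fresh level has
$$V_\ell=U_\ell-1+\frac1{U_\ell+1}<2N .$$
A stale level has net cost at least $\min\{C,\,N^2+5N(N-1)\}\ge5N^2$, so $V_\ell>2N$.

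Among the ordinary columns $(\ell,j,\sigma,U')$ with given $\ell$ and $U'$, the reduced cost is least only for $j=j_\ell+1$ and $\sigma=j_{\ell-1}$. It then equals $U'^2-2U'V_\ell$. The rule therefore chooses a level with largest $V_\ell$, and the admissible $U'$ nearest to $V_\ell$. Write $(j,U)$ and $c$ for the indices and net cost of the current column at that level. If the level is stale then $U'=2N$. If it is fresh with $U>N$ then $U'=U-1$. In both cases the reduced cost is negative, and
$$\frac{U'^2}{U'+1}<\frac c{U+3/2}.\tag{4}$$
In the stale case the two sides of (4) are separated by $2N$. In the fresh case (4) reads $(U-1)^2(U+\frac32)<U^3$, which holds.

*A move.* Assume that every level after $\ell$ is fresh or has its starting column. By Lemma 1, the pivot removes the surplus of row $(\ell,j+1)$ and makes level $\ell$ double. With $\kappa$ as before, (4) gives
$$p_{\ell,j}=\frac{U'^2(U+3/2)-c(U'+1)}\kappa<0 .$$
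Since $c>0$ we have $p_{\ell,j+1}>0$, and also $p_{\ell,j-1}=0$. If level $\ell+1$ was fresh, it has $\sigma=j$, so its net cost does not involve $p_{\ell,j}$. Hence all later net costs remain positive, and $p_{\ell,j}$ is the only negative dual variable.

The surplus of row $(\ell,j)$ now enters, and by Lemma 1 the old non-surplus column leaves. We call these two pivots a *move* of level $\ell$. Afterwards all levels are simple, level $\ell$ is fresh with indices $(j+1,U')$, and level $\ell+1$, if there is one, is stale. The other levels keep their status.

*The order of the moves.* Initially $V_1>\dots>V_d>2N$. Levels $1,\dots,d$ therefore move in turn, after which all are fresh with $U_\ell=2N$.

Now suppose that all levels are fresh and some $U_\ell$ exceeds $N$. A level $\ell$ with largest $U_\ell$ moves, and $U_\ell$ falls by one. Level $\ell+1$ is then the only stale level, so it moves next and is reset to $2N$. The same happens in turn to levels $\ell+2,\dots,d$. Call this sequence of moves a *round*. All these moves satisfy the assumption made above. Each round lowers $(U_1,\dots,U_d)$ lexicographically, so rounds continue until every $U_\ell$ equals $N$.

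*The number of rounds.* We claim that whenever $2N-U_\ell=k$, at least $\binom k{d-\ell+1}$ rounds have taken place since level $\ell$ was last reset. This is clear for $\ell=d$. For $\ell<d$, the round that raises $2N-U_\ell$ from $i$ to $i+1$ requires $2N-U_{\ell+1}\ge i$. Level $\ell+1$ was last reset just after the previous move of level $\ell$. By induction, at least $\binom i{d-\ell}$ rounds lie in between. Summing over $i<k$ proves the claim. Taking $\ell=1$ and $k=N$ gives $\binom Nd$ rounds.

*The choice of $C$.* In every basis described above, if the starting column of level $\ell$ is non-basic then so are those of the earlier levels. The $p_{\ell,i}$ are then short numbers independent of $C$. A sufficiently large short $C$ thus gives every non-basic starting column a positive reduced cost. □

We next put the program into a form whose columns can be compositions. Let $m=3d$, so that $m_b\ge m+2$. *Dantzig's rule* enters a column of most negative reduced cost.

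**Lemma 3** *There are short data*
$$b\in\mathbb R^{m_b},\qquad g_1,\dots,g_{m_b}\in\mathbb R,\qquad a_j,a_j'\in\mathbb R^{m+1},\quad c_j,c_j',c_j''\in\mathbb R\quad(1\le j\le10d-5),$$
*with $b>0$ summing to $1$ and $a_j+ua_j'\in[\frac12,2]^{m+1}$ for $0\le u\le1$, that have the following property. Let $\Lambda$ be any linear program with right-hand side $b$ whose columns are:*

*(i) the $m_b$ unit columns, with costs $g_1,\dots,g_{m_b}$;*

*(ii) for each $j$ and each $u\in\{0,\frac1N,\dots,1\}$, a non-negative column with sum $1$, with first $m+1$ entries $\omega(a_j+ua_j')$ and with cost $\omega(c_j+c_j'u+c_j''u^2)$.*

*Then, from the unit basis and with any choice among ties, Dantzig's rule on $\Lambda$ makes at least $\binom Nd$ pivots, and all bases met during these pivots are non-degenerate.*

**Proof:** Take the program of Lemma 2. Multiply its constraints by the inverse of the starting basis matrix, and replace its costs by the initial reduced costs. The columns of the starting basis become unit columns of cost $0$, and the right-hand side becomes some $b^0>0$. No reduced cost at any basis is changed.

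Scale the other $d$ surplus columns by $\varepsilon$ and the ordinary columns by $\varepsilon^2$, together with their costs. Choose a short $\varepsilon>0$ so small that all scaled entries lie in $[-\frac12,\frac12]$, and that any negative reduced cost of a surplus or starting column is below all ordinary reduced costs at the same basis. Dantzig's rule then agrees with the priority rule on the runs of Lemma 2. This remains true if the reduced costs of all non-unit columns are multiplied by $\omega$.

Now replace each non-unit column $a$, of cost $c$, by a column beginning $\omega(\mathbf 1+a,\,1)$, of cost $\omega c$. Add a *null column* beginning $\omega(2,\dots,2)$, of cost $0$. Put $g_{m+1}=H$ and every other $g_e=0$, and take the right-hand side
$$(b^0+R\mathbf 1,\ R,\ 2R/\omega,\dots,2R/\omega),$$
where $H$ and $R$ are large short numbers.

With $U=N(1+u)$, the ordinary columns form $9d-6$ families of type (ii). We regard the $d$ scaled surplus columns and the null column as $d+1$ further families, whose first $m+1$ entries and costs do not depend on $u$. The argument below does not distinguish between members of such a family.

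At the unit basis the null column has reduced cost $-2\omega H$, and the other non-unit columns have reduced costs $\omega(c-H)$. So the null column enters, and unit column $m+1$ leaves.

Consider next any basis of Lemma 2, extended by the null column and by unit columns $m+2,\dots,m_b$. Subtracting row $m+1$ from the first $m$ rows shows that the old variables keep their values, apart from a factor $1/\omega$ for non-unit columns. The null variable is positive if $R$ exceeds the sum of the old values. By row $m+1$, the non-unit variables sum to at most $R/\omega$, so the remaining unit variables are positive too.

If the old dual solution is $p$, the new one is $(p,-\sum_ip_i,0,\dots,0)$. The old unit columns therefore keep their reduced costs, and those of the other old columns are multiplied by $\omega$. Unit column $m+1$ has reduced cost $H+\sum_ip_i$, which is positive for large $H$. Hence Dantzig's rule follows a run of Lemma 2. Finally, scale the right-hand side to have sum $1$. □

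## 4. The Lower Bound

### 4.1. The Mixture

We use the following substances:

- $r_1,\dots,r_{m+1}$, which supply the first entries of a column;
- $s_j$ and $v_j$ for each family $j$, which select the family and carry its parameter $u$;
- $w_i$ and $\bar w_i$ for $1\le i\le q$, which hold the base-$\beta$ digits of $Nu$;
- one solvent.

These number $23d+2q-8\le n_s$. Any remaining substances are called *idle*. In formulae, each of the symbols $r_e,s_j,v_j,w_i,\bar w_i$ denotes the fraction of that substance divided by $\omega$.

Partition the substances into $m_b$ non-empty groups, with $r_e$ alone in group $e$ for $e\le m+1$. Let $(Ax)_e$ be the total fraction of group $e$. Thus substances in one group are isomers which may convert into each other. If $m_b=n_s$, there are no reactions. Take $b$ from Lemma 3.

Let $Q(x)$ be the sum of the squares of the idle fractions and of all the terms
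$$\Big(\sum_js_j-1\Big)^2,\qquad s_j(s_k+v_k)\ \ (j\ne k),\qquad(w_i+\bar w_i-1)^2,\qquad\psi_i,$$
$$\Big(\sum_jv_j-\frac{\beta-1}N\sum_i\beta^{i-1}w_i\Big)^2,\qquad\Big(r_e-\sum_j(a_{je}s_j+a_{je}'v_j)\Big)^2 .$$
Here
$$\psi_i=w_i\bar w_i\quad\text{if }\beta=2,\qquad\psi_i=\prod_{k=0}^{\beta-1}\big((\beta-1)w_i-k\big)^2\quad\text{if }\beta>2 .$$

Every term is non-negative on $\Delta$. At a zero of $Q$, exactly one $s_j$ equals $1$, the other $s_k$ and $v_k$ vanish, and the $(\beta-1)w_i$ are base-$\beta$ digits. Then $v_j=u\in\{0,\frac1N,\dots,1\}$ and $r=a_j+ua_j'$. The non-solvent fractions are each at most $2\omega$, and the solvent makes up the rest. So $Q$ has exactly one zero in $\Delta$ for each pair $(j,u)$.

There is one *liquid* class $0$, and there are *solid* classes $e=1,\dots,m_b$. For a small $\delta>0$, define
$$\delta f_\eta=\delta h+g_\eta+P_\eta .\tag{5}$$
For a solid, $g_e$ is the constant from Lemma 3. The other functions are
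$$g_0(x)=\omega\sum_j(c_js_j+c_j'v_j+c_j''v_j^2),\qquad P_0=\delta^{-6}Q,\qquad P_e(x)=\delta^{-2}\sum_{e'\ne e}e'\,(Ax)_{e'} .$$
The solids are ideal. The liquid is a regular solution when $\beta=2$.

The *wells* of the liquid are the zeros of $Q$. The only well of solid $e$ is the face $\{x\in\Delta:(Ax)_e=1\}$. On each well, $Ax$ and $g_\eta$ are constant. These values are the columns and costs of a program $\Lambda$ as in Lemma 3, and we identify each well with its column.

Choose a short integer $\Gamma$ with two properties. First, it is an upper bound for $n_s$, $N$, the values $|g_\eta|$ and Lipschitz constants of $g_\eta$ on $\Delta$, and the norms of all inverse basis matrices of $\Lambda$. Second, each of the following is at least $1/\Gamma$:

- the entries of $b$, and all positive basic variables;
- all non-zero differences between reduced costs at one basis, or between objective values of two bases;
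- the positive coordinates of the zeros of $Q$, and the distances between these zeros.

In Lemmas 4–7, $O(\cdot)$ hides a factor bounded by a fixed power of $\Gamma$, independent of $\delta$. We take $\delta=\Gamma^{-c}$ for a sufficiently large absolute integer $c$. All the data are then short.

**Lemma 4** *The number $\Gamma$ may be chosen so that, for all $x\in\Delta$:*

*(i) $x$ is within $\Gamma\sqrt{Q(x)}$ of a zero of $Q$;*

*(ii) if $x$ is within $\delta$ of a zero $z$, then $\nabla Q(x)^T(x-z)\ge Q(x)/2$.*

**Proof:** (i) Put $\theta=\sqrt{Q(x)}$, so that every term of $Q$ is at most $\theta^2$. As $\Delta$ has diameter $2$, we may assume $\theta\le\frac12$. The largest $s_j$ is then at least $1/(2n_s)$, so every other $s_k$ and $v_k$ is at most $2n_s\theta^2$.

If $\beta=2$, then $\min(w_i,\bar w_i)\le\theta$. If $\beta>2$, at most one of the numbers $|(\beta-1)w_i-k|$ is below $\frac12$, so the smallest is at most $2^\beta\theta$. This determines a family and a string of digits, and hence a zero $z$.

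The squared linear terms now bound, in turn, the errors in $s_j$, in $w_i$ and $\bar w_i$, in $v_j$, in $r$ and in the idle fractions. Each error is at most a short multiple of $\theta$. The error in the solvent follows from $\sum_ix_i=1$.

(ii) It suffices to treat each term separately. Let $\varphi(t)$ be the value of a quadratic term at $z+t(x-z)$. The positive coordinates of $z$ exceed $3\delta$, so this point lies in $\Delta$ for $0\le t\le3$. Since $\varphi(0)=0$,
$$\varphi'(1)=\tfrac12\varphi(1)+\tfrac16\varphi(3)\ge\tfrac12\varphi(1).$$
For $\psi_i$ with $\beta>2$, let $\tau=(\beta-1)w_i$, and let $k$ be its value at $z$. Then $|\tau-k|=O(\delta)$, and the directional derivative is
$$2\psi_i\Big(1+\sum_{k'\ne k}\frac{\tau-k}{\tau-k'}\Big)\ge\psi_i .\qquad\square$$

By part (i) and the definition of $P_e$, if $x$ is at distance at least $\delta$ from every well of class $\eta$, then
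$$P_\eta(x)\ge\frac1{2\delta},\qquad\text{and, for }\eta=0,\quad P_0(x)\ge\delta^{-3}.\tag{6}$$

### 4.2. The Behaviour of the Algorithm

In Lemmas 5–7 we multiply $f_\eta$, $F$, $D_\eta$ and $\pi$ by $\delta$, keeping the same symbols. Thus $f_\eta$ is the right-hand side of (5), and an accurate GI has error at most $\delta$.

A feasible solution *represents* a non-degenerate basis $B$ of $\Lambda$ if $F\le\Gamma$ and its phases can be matched one-to-one with the wells of $B$. Each phase must have the class of its well and lie at distance less than $\delta$ from it.

Suppose that $m_b$ compositions lie at distance at most $\delta$ from the respective wells of $B$. The matrix with columns $Ax_k$ is then within $O(\delta)$ of the basis matrix, so it has an inverse of norm $O(1)$. If $y^B$ is the basic solution, the balance equations give
$$y=y^B+O(\delta),\qquad y_k\ge\frac1{2\Gamma}.\tag{7}$$
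If also $F\le\Gamma$, then $f_\eta\ge P_\eta-O(1)$ and $P_\eta\ge0$ give
$$P_{t_k}(x_k)=O(1)\quad\text{for every }k.\tag{8}$$

**Lemma 5** *If a solution represents $B$, then so does the output of a descending LO. At any KT point representing $B$, the multiplier $\pi$ and the value $F$ are within $O(\delta)$ of the dual solution and the objective value of $B$.*

**Proof:** Along the path of LO we have $F\le\Gamma$. Suppose that some phase reaches distance $\delta$ from its well, and consider the first time this happens. Then (8) holds. But that phase is at distance at least $\delta$ from every well of its class, which contradicts (6). This proves the first statement.

At a KT point representing $B$, (8) gives $\pi^TAx_k=f_{t_k}(x_k)=O(1)$ for all $k$. Hence $\pi=O(1)$.

Let $z$ be the point of the $k$th well nearest to $x_k$. By convexity,
$$\nabla h(x_k)^T(x_k-z)\ge h(x_k)-h(z)\ge-\ln n_s .$$
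Stationarity of $D_{t_k}$ in the direction $x_k-z$ therefore gives
$$\nabla P_{t_k}(x_k)^T(x_k-z)\le O(\delta).$$
The left-hand side is at least $P_{t_k}(x_k)/2$. For the liquid this is Lemma 4(ii), and for a solid it holds because $P_e$ is affine and vanishes at $z$. So $f_{t_k}(x_k)$ is within $O(\delta)$ of the cost of the well. The estimates now follow from (7) and the equations $\pi^TAx_k=f_{t_k}(x_k)$. □

**Lemma 6** *Let a KT point represent $B$. Suppose that $B$ has a negative reduced cost and that every Dantzig pivot from $B$ gives a non-degenerate basis. Then, with an accurate GI, Steps 2 and 3 produce a solution representing a basis obtained from $B$ by a Dantzig pivot.*

**Proof:** Elimination leaves the KT point unchanged. Let $\bar c_W$ be the reduced cost at $B$ of a well $W$ of class $\eta$. By Lemma 5,
$$D_\eta=\bar c_W+O(\delta)\ \text{ on }W,\qquad D_\eta\ge\bar c_W-O(\delta)\ \text{ within distance }\delta\text{ of }W .$$
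At all other points, $D_\eta>0$ by (6). Distinct reduced costs differ by at least $1/\Gamma$. So GI returns a phase at distance less than $\delta$ from a well of its class with least reduced cost. Let $B'$ be the basis obtained by entering that well.

The $Ax_k$ span $\mathbb R^{m_b}$, so Step 3 is an interchange. The feasible amounts of the $m_b+1$ fixed compositions form a segment, and the interchange moves from one end to the other. By (7), applied to $B'$, the phases matched with $B'$ carry a feasible solution with positive amounts. This solution is a vertex different from the current one, so it is the other end. Since $F$ has decreased, it represents $B'$. □

**Lemma 7** *A run that starts from a single solid phase and uses an accurate GI reaches a KT point representing the unit basis.*

**Proof:** Consider a KT point, after elimination, whose phases are all solid. For a phase $k$ of class $\eta$ and a substance $i$ in group $e$, the KT conditions give
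$$\pi_e=g_\eta+\delta\ln x_{ik}+\begin{cases}0,&e=\eta,\\ \delta^{-2}e,&e\ne\eta.\end{cases}\tag{9}$$

Suppose that some solid class is absent, and let $e^*$ be the largest such class. By (9), $\pi_e\le\delta^{-2}(e^*-1)+O(1)$ for every $e\ne e^*$. Some substance of group $e^*$ has fraction at least $b_{e^*}/n_s$ in some phase, so (9) also gives $\pi_{e^*}=\delta^{-2}e^*+O(1)$. Hence
$$\min_xD_{e^*}(x)\le-\delta^{-2}e^*+O(1)<0 .$$

Within $\delta$ of a liquid well, groups $1$ and $2$ each have fraction at least $\omega/4$, and one of them differs from $e^*$. At such points,
$$D_0(x)\ge-\delta^{-2}(e^*-\omega/4)-O(1).$$
Elsewhere $D_0>0$ by (6). So the algorithm does not stop, and GI returns a solid. The next KT point again has only solid phases.

At each such KT point, convexity gives $D_\eta\ge0$ on $\Delta$ for every class present. By (1), $F$ is then the least value attainable with those classes. Since $F$ strictly decreases, no set of classes can recur. The run therefore reaches a KT point at which all $m_b$ solid classes are present, with one phase each.

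Comparing this point with the complete separation of the groups gives $F\le\sum_eb_eg_e\le\Gamma$. Index its phases by their classes. Then $\sum_ey_eP_e(x_e)=O(1)$, so the amount of each group lying outside its own solid is $O(\delta^2)$. Hence $y_e\ge b_e/2$ and $P_e(x_e)=O(1)$. By (6), the point represents the unit basis. □

We now return to units of $RT$.

**Theorem 1 (Lower Bound)** *Let $n_s\ge30$, $5\le m_b\le n_s$ and $\beta\ge2$ be integers. There is a polynomial instance with $n_s$ substances, $m_b$ conserved quantities and size polynomial in $n_s$ and $\beta$, such that:*

*(i) it has $m_b$ ideal classes and one further class, which is a regular solution if $\beta=2$;*

*(ii) it is a PEP if $m_b=n_s$;*

*(iii) every run of GILO from a single phase of an ideal class, with a descending LO and an accurate GI, has at least*
$$\beta^{\,m_bn_s/900}$$
*iterations that each lower $F$ by at least $1$.*

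**Proof:** Take the instance of Section 4.1. By Lemma 7 the run reaches a KT point representing the unit basis. By Lemmas 3, 5 and 6, its next $\binom Nd$ KT points represent successive bases of a run of Dantzig's rule.

Each of these pivots is non-degenerate, so it lowers the objective of $\Lambda$ by at least $1/\Gamma$. By Lemma 5, the scaled value of $F$ falls by at least $1/(2\Gamma)\ge\delta$. This is a fall of at least $1$ in the original units. The count follows from (2). □

With $\beta=2$, the theorem gives $2^{n_s^2/900}$ iterations for the PEP. It also gives $2^{n_s/180}$ iterations for a CEP with only five conserved quantities and six phase classes.

## 5. A Matching Upper Bound

We use two standard results of real algebraic geometry.

- A subset of $\mathbb R^\nu$ defined by $O(\nu)$ weak polynomial inequalities of degree at most $D$ has $(\nu D)^{O(\nu)}$ connected components [13].
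- Consider a formula over the reals with two free variables, two blocks of $\nu$ quantified variables, and $O(\nu)$ polynomials of degree at most $D$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(\nu D)^{\nu^{O(1)}}$ [16].

The next lemma is a form of Yomdin's quantitative Sard theorem [18]. Versions with explicit dependence on the dimension appear in [10]. We include a short proof of the form we need.

**Lemma 8** *Let $P$ be a polynomial of degree at most $D$ in $\nu$ variables, where $\nu,D\ge2$. Let $S$ be the set of points of a closed box, with sides at most $R$, at which $|\partial_iP|\le\gamma$ for all $i$. Then $P(S)$ is a union of $(\nu D)^{O(\nu)}$ intervals, and its measure is at most $\gamma R(\nu D)^{\nu^{O(1)}}$.*

**Proof:** The first statement follows from the bound on the number of components of $S$.

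For $v\in P(S)$, let $z(v)$ be the lexicographically least point of the compact set $\{z\in S:P(z)=v\}$. The graph of each coordinate $z_i(v)$ is defined by a formula of the kind described above. It has empty interior. It therefore lies in the zero set of the product of the non-zero polynomials in its quantifier-free description. This product has degree at most $D'=(\nu D)^{\nu^{O(1)}}$, so $z_i$ takes all but finitely many values at most $D'$ times.

Being semialgebraic, $z_i$ is piecewise continuously differentiable, and hence $\int|z_i'|\le RD'$. Differentiating $P(z(v))=v$ gives $1\le\gamma\sum_i|z_i'(v)|$ almost everywhere. Integrating over $P(S)$ completes the proof. □

**Theorem 2 (Upper Bound)** *On a polynomial instance of size at most $L$, every run of GILO, with any LO and any GI, has at most $L^{O(m_bn_s)}$ iterations that lower $F$ by at least $2^{-L}$.*

**Proof:** After elimination, each KT point has at most $m_b$ phases, all non-empty. We shall cover the values of such points by $L^{O(m_bn_s)}$ intervals of length less than $2^{-L}$. This suffices, because an iteration of the stated kind leaves one of these intervals and the run never returns to it. There are at most $m_bL^{m_b}$ choices of $K$ and the classes, so we may fix them.

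*Bounding the multipliers.* Put $\xi_{ik}=\ln x_{ik}$ and $\mu=A^T\pi$. Stationarity on $\Delta$ gives numbers $\zeta_k$ such that
$$\xi_{ik}+1+\partial_iE_{t_k}(x_k)-\mu_i=\zeta_k\quad\text{for all }i,k.\tag{10}$$
Multiplying by $x_{ik}$, summing over $i$ and using $D_{t_k}(x_k)=0$ gives
$$\zeta_k=1+x_k^T\nabla E_{t_k}(x_k)-E_{t_k}(x_k).$$
So $|\zeta_k|\le2^{O(L)}$, and (10) gives $\mu_i\le2^{O(L)}$. Also $\bar x^T\mu=\pi^Tb=F\ge-2^{O(L)}$. By linear programming, $\bar x$ can be chosen with every coordinate at least $2^{-L^{O(1)}}$, which bounds each $\mu_i$ from below. Since $A$ has full row rank, all entries of $\pi$ and $\zeta$ have absolute value at most some $M=2^{L^{O(1)}}$.

*Passing to a polynomial.* Regard $x_{ik}=\exp\xi_{ik}$ as a function of $\xi$, and define
$$\Phi(y,\xi,\pi,\zeta)=\pi^Tb+\sum_ky_k\Big[\sum_i\xi_{ik}x_{ik}+E_{t_k}(x_k)-\pi^TAx_k-\zeta_k\Big(\sum_ix_{ik}-1\Big)\Big].$$
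This function has $\nu=O(m_bn_s)$ variables. Each KT point under consideration gives a critical point of $\Phi$ at which $\Phi=F$.

For an integer $\lambda\ge1$, consider the box
$$0\le y_k\le1,\qquad-\lambda\le\xi_{ik}\le0,\qquad|\pi_e|\le M,\qquad|\zeta_k|\le M .$$
The function $\Phi$ and its first derivatives are polynomials in $y$, $\pi$, $\zeta$ and the quantities $\exp\xi_{ik}$ and $\xi_{ik}\exp\xi_{ik}$. Move the critical point into the box by raising each $\xi_{ik}<-\lambda$ to $-\lambda$. This changes each of the last two quantities by at most $\lambda\exp(-\lambda)$.

Next replace $\exp$ in $\Phi$ by its Taylor polynomial of degree $8\lambda$. On $[-\lambda,0]$, the errors in the exponential and in its derivative are at most $\lambda^{8\lambda}/(8\lambda)!\le\exp(-\lambda)$. We obtain a polynomial $P$ of degree $O(L\lambda)$, independent of the KT point. At the moved point,
$$|P-F|\le\gamma,\qquad|\partial_iP|\le\gamma\ \text{ for all }i,\qquad\text{where }\gamma=2^{L^{O(1)}}\lambda\exp(-\lambda).$$

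*Counting.* By Lemma 8, the KT values lie in $(L\lambda)^{O(\nu)}$ intervals, each of length at most
$$(L\lambda)^{L^{O(1)}}\exp(-\lambda).$$
The implied constants do not depend on $\lambda$. Taking $\lambda$ to be a sufficiently large fixed power of $L$ makes this length less than $2^{-L}$, with $L^{O(m_bn_s)}$ intervals. □

Note that $\Phi$ is definable in the real exponential field, which is o-minimal [17]. Its set of critical values is definable, and has measure zero by Sard's theorem, so it is finite. By this standard argument, all polynomial instances satisfy the hypothesis of the convergence theorem of [11]. In particular, the runs of Theorem 1 do terminate.

**Corollary 1** *There is an absolute constant $c$ such that the following holds for $n_s\ge30$, $5\le m_b\le n_s$ and $L\ge n_s^c$. Over all polynomial instances with these dimensions and size at most $L$, and all runs of GILO, the largest number of iterations lowering $F$ by at least $2^{-L}$ is*
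$$L^{\Theta(m_bn_s)}.$$
*The same is true if the runs are required to start from a single phase and to use a descending LO and an exact GI.*

**Proof:** The upper bound is Theorem 2. The instance of Theorem 1 has size at most $(\beta n_s)^{c_0}$ for an absolute constant $c_0$. Take $c=2c_0$ and $\beta=\lfloor L^{1/c}\rfloor$. The size is then at most $L$, and $\beta^{m_bn_s/900}=L^{\Omega(m_bn_s)}$. □

## 6. Conclusions

We have shown that, in the worst case, the GILO algorithm pays for its low-dimensional global steps with a number of iterations exponential in the dimension $m_b(n_s-1)$ of the original problem. One regular-solution class together with ideal classes is enough for this. For polynomial excess energies and sufficiently large input size, the exponent is determined up to a constant factor.

The cause is the way in which the algorithm uses the tangent-plane test. For $\beta=2$ our mixtures have only $2^{O(n_s)}$ wells, so when $m_b$ is large the same phases are found and discarded many times. The test is also a separation oracle for the concave dual problem of Mitsos and Barton [14]. With it, the ellipsoid method [6] approximates the optimal value using polynomially many tests.

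The examples are not physically calibrated. Their coefficients are exponentially large and some of their phases are exponentially small, so they do not conflict with the good performance reported in [11]. The lower bound also does not cover a GI procedure that stops early, far from the minimum. It remains open whether some other choice of the new phase always gives a short run, and whether the factor $\log L$ between the exponents of our two bounds is needed for regular solutions.
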